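# Each Missing Edge Pays for One Confounder: Identifying SEM-ICA from Its Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The SEM-ICA model of Liu et al. combines a linear causal model on $n$ observed variables with $m$ independent non-Gaussian confounders. It was proposed together with an algorithm that removes the noise by a fourth cumulant and then intervenes on every variable. We ask what the removed noise identifies. With independent Gaussian noise and generic confounder loadings, the answer is a sharp threshold. Observational data identify the Markov equivalence class of the causal graph, as the sparsest fit, if the graph has more than $m$ missing edges. Graphs with at most $m$ missing edges cannot be told apart. A sparse graph therefore tolerates about $n^2/2$ confounders, each acting on every variable. With equal noise variances, every acyclic causal matrix is identified without interventions exactly when $m\le n-2$. With a known causal order, we find the exact number of interventions needed, which is one for $1\le m\le n-1$. We also give a moment estimator with the parametric rate.

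## 1 Introduction

A hidden variable that acts on all measured variables destroys the conditional independences on which causal discovery relies. Experiments can make up for the loss, but they are costly. It is therefore important to know how much confounding a model can absorb before experiments become necessary.

**Causal discovery with interventions.** Under unrestricted confounding, single-variable interventions must in the worst case cover all variables [2, 3]. Liu et al. [1] restrict the confounders to follow an independent component analysis (ICA) model and call the result SEM-ICA. Their algorithm still uses $n$ interventions, and their Theorem 5.3 states that this many can be necessary when $m\le n-1$. The proof of that bound omits the noise term. In their simulations, which include Gaussian noise, fewer interventions perform about as well.

**Causal discovery with hidden confounders.** Covariance methods recover a sparse graph when the confounding has low rank [4, 5, 6]. They cannot reach $m\ge n$, where the covariance is compatible with every causal matrix. ICA methods allow more confounders, but they need non-Gaussian noise so that the causal effects appear in higher cumulants [7, 8, 9, 10]. Neither approach covers Gaussian noise with many confounders.

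**Our formulation.** In SEM-ICA the fourth cumulant sees only the confounders. It gives their directions but not their variances. The covariance that the system would have without confounders is thus known up to $m$ numbers, although the unknown part may have full rank. We ask when causal structure determines these numbers.

**Algorithmic contributions.** Our estimator uses only the range of the fourth cumulant. It needs no tensor decomposition and no matching of columns. For bounded in-degree and $m=O(n)$, the population problem is solvable with polynomially many arithmetic operations.

**Theoretical guarantees.** We prove that $m+1$ structural constraints determine the $m$ numbers globally, even if we do not know which constraints hold. Missing edges, equal variances and interventions all supply such constraints.

| Available information | What is identified | Condition |
|---|---|---|
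| The graph is the sparsest fit | Markov equivalence class | $m<$ number of missing edges |
| Equal noise variances | All causal effects | $m\le n-2$ |
| Causal order and $s\le n-2$ interventions | All causal effects | $m\le sn-s(s+1)/2$ |

Each bound is sharp when the laws of the confounders are unknown.

## 2 Problem Setup

Throughout, $n\ge3$ and $m\ge1$. We write $\mathbb S^n$ for the symmetric matrices with the trace inner product, and $\mathbb R^i$ for $\operatorname{span}(e_1,\dots,e_i)\subseteq\mathbb R^n$. "Almost every" refers to Lebesgue measure.

### 2.1 Structural Equation Models with Latent Variables

The model is
$$X=AH+BX+N,$$
where $A\in\mathbb R^{n\times m}$ and $B$ is strictly lower triangular in some ordering of the variables.

**Assumption 1.** The confounders $H_1,\dots,H_m$ are independent and centered, with unit variance and finite nonzero excess kurtoses $\kappa_a$. Their laws are otherwise unknown. The noise $N\sim\mathcal N(0,\Omega)$ is independent of $H$, and $\Omega\succ0$ is diagonal.

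Put $G=(I-B)^{-1}$, with columns $g_i$, and $C=GA$, with columns $c_a$. Then
$$\Sigma:=\operatorname{Cov}(X)=CC^T+\Gamma,\qquad \Gamma:=G\Omega G^T .$$
We call $\Gamma$ the *deconfounded covariance*. A model *lies on* a directed acyclic graph (DAG) $\mathcal D$ if $B$ is supported on the edges of $\mathcal D$. The number of missing edges is $q(\mathcal D)=\binom n2-|E(\mathcal D)|$.

A *rival* is any model of this form, with at most $m$ confounders, that has the same covariance and fourth cumulant. Its parameters carry primes. We never assume that a rival is generic.

### 2.2 Interventions

The intervention $\mathrm{Do}(X_i=\lambda_i)$, with $\lambda_i\ne0$, replaces the $i$-th equation by $X_i=\lambda_i$. The resulting vector is
$$X+(\lambda_i-X_i)\,g_i, \tag{1}$$
since it satisfies the new equation and all the others. Its mean is $\lambda_ig_i$. A rival *matches* the interventions on a set $S$ if it reproduces these means, that is, if $g_i'=g_i$ for $i\in S$. Let $d_i$ be the number of nonzero entries of $g_i$ other than the $i$-th.

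### 2.3 Constraint Sets

Fix an ordering and label it $1,\dots,n$. For $\Gamma\succ0$, let $\ell_i(\Gamma)$ be the unique vector in $e_i+\mathbb R^{i-1}$ that is $\Gamma$-orthogonal to $\mathbb R^{i-1}$, and put $\omega_i(\Gamma)=\ell_i^T\Gamma\ell_i$. These Cholesky coordinates define a rational diffeomorphism from the positive definite cone onto $\prod_i(e_i+\mathbb R^{i-1})\times(0,\infty)^n$. In a causal ordering, $\ell_i^T$ is row $i$ of $I-B$ and $\omega_i=\Omega_{ii}$.

**Definition 2.1.** Choose an ordering and nonempty affine subspaces $E_i\subseteq e_i+\mathbb R^{i-1}$, with direction spaces $V_i$ and codimensions $q_i$. A *constraint set* is either of
$$M=\{\Gamma\succ0:\ \ell_i(\Gamma)\in E_i\ \text{for all } i\},\qquad M^{=}=\{\Gamma\in M:\ \omega_1=\dots=\omega_n\}.$$

Both are semialgebraic submanifolds, closed in the positive definite cone. Their codimensions are $\sum_i q_i$ and $\sum_i q_i+n-1$. For example, the deconfounded covariances of the models on $\mathcal D$ form a constraint set $M(\mathcal D)$ of codimension $q(\mathcal D)$.

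## 3 The Fourth Cumulant for ICA

Contracting two indices turns the fourth cumulant of $X$ into a self-adjoint operator on $\mathbb S^n$:
$$\mathcal K(\Delta)=\sum_{a=1}^m\kappa_a\,(c_a^T\Delta c_a)\,c_ac_a^T .$$
Its range is a standard tool in overcomplete ICA [11]. Let $W=W(C)=\operatorname{span}\{c_ac_a^T\}$.

**Lemma 3.1.** Let $\mathcal T\subseteq\mathbb S^n$ be a subspace of codimension $Q$. For almost every $C\in\mathbb R^{n\times j}$, the matrices $c_ac_a^T$ span a space of dimension $\min(j,Q)$ modulo $\mathcal T$.

*Proof.* The matrices $cc^T$ span $\mathbb S^n$, so a greedy choice attains this dimension. The corresponding minor is then a nonzero polynomial in $C$. ∎

**Lemma 3.2.** If the $c_ac_a^T$ are linearly independent, then $W$ is the range of $\mathcal K$, and every rival satisfies $\Gamma'\in\Gamma+W$.

*Proof.* The first claim holds because all $\kappa_a\ne0$. The rival's space $W'$ contains the range of $\mathcal K$ and has dimension at most $m$, so $W'=W$. Finally, $\Gamma'-\Gamma=CC^T-C'C'^T$. ∎

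By Lemma 3.1, the hypothesis holds for almost every $C$ when $m\le n(n+1)/2$. For fixed $B$ the map $A\mapsto C$ is a linear bijection, so null sets of $A$ and of $C$ correspond.

## 4 Causal Effects Identification

Lemma 3.2 suggests searching the affine space $\Sigma+W=\Gamma+W$ for its most constrained element.

> **Algorithm 1.**
>
> **Data:** $T$ independent samples of $X$, a finite list $\mathcal L$ of constraint sets, and a bound $\rho$.
>
> *Step 1.* Compute the empirical $\widehat\Sigma$ and $\widehat{\mathcal K}$.
>
> *Step 2.* Let $\widehat P$ be the orthogonal projector onto the span of the eigenvectors of $\widehat{\mathcal K}$ whose eigenvalues have modulus at most $T^{-1/4}$.
>
> *Step 3.* For each $M\in\mathcal L$, compute $r_M=\min\|\widehat P(\widehat\Sigma-\Gamma')\|$ over $\Gamma'\in M$ with $\rho^{-1}I\preceq\Gamma'\preceq\rho I$.
>
> *Step 4.* Among the sets with $r_M\le T^{-1/4}$, select one of largest codimension.
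>
> **Result:** its minimizer $\widehat\Gamma$, and the matrix $\widehat B$ given by the Cholesky coordinates of $\widehat\Gamma$ in its ordering.

## 5 Recovery Guarantees

Proofs are given in the appendices.

### 5.1 Recovery with infinite samples

All the guarantees for observational data rest on the following theorem.

**Theorem 5.1 (Deconfounding).** Let $\Gamma\succ0$ be arbitrary, and let $M$ be a constraint set of codimension greater than $m$. For almost every $C\in\mathbb R^{n\times m}$,
$$(\Gamma+W(C))\cap M\subseteq\{\Gamma\}.$$

Here $\Gamma$ need not belong to $M$, so the theorem also rules out wrong graphs and wrong orderings. Counting parameters does not prove it. The spaces $W(C)$ are spanned by rank-one matrices, so they are far from generic among subspaces, and $M$ is nonlinear.

**Theorem 5.2 (Missing edges).** Let $q(\mathcal D)>m$. For almost every $(B,\Omega,A)$ on $\mathcal D$, the following holds. If a rival lies on a DAG $\mathcal D'$ with no more edges than $\mathcal D$, then $\Gamma'=\Gamma$ and $\mathcal D'$ is Markov equivalent to $\mathcal D$. If $\mathcal D'=\mathcal D$, then $B'=B$.

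Below this threshold, experiments are needed only to orient the edges that would stay unoriented without confounders.

**Theorem 5.3 (Equal variances).** Let $B$ be any acyclic matrix, let $\Omega=\sigma^2I$, and let $S$ be a possibly empty set of intervention targets. Suppose that
$$m\le n-2+\sum_{i\in S}d_i .$$
For almost every $A$, every rival with equal noise variances that matches the interventions on $S$ has $B'=B$ and $\sigma'=\sigma$.

This result assumes no sparsity, faithfulness or known ordering.

**Theorem 5.4 (Known order).** Let $F(s)=sn-s(s+1)/2$, and let $s^*$ be the least $s\ge0$ with $F(s)\ge\min\{m,\binom n2\}$. Let $B$ be any strictly lower triangular matrix and $\Omega$ any noise covariance. For almost every $A$, every rival with lower triangular $B'$ that matches the interventions on $\{1,\dots,s^*\}$ has $B'=B$.

**Remark 1 (The mixing matrix).** The generalized trisecant lemma [12, Proposition 2.6] says that the span of $m$ general points of an irreducible nondegenerate projective variety meets it in no further point, provided $m$ is at most the codimension of the variety. For symmetric rank-one matrices this codimension is $\binom n2$. In that range $W$ generically determines the directions of the $c_a$, and $\Sigma-\Gamma$ determines their lengths. So whenever $B$ and $\Omega$ are identified, so is $A$, up to the signs and order of its columns.

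### 5.2 Recovery with finite samples

**Theorem 5.5 (Rate).** Fix $n$ and $m$. Suppose that $H$ has finite eighth moments, that $\rho^{-1}I\preceq\Gamma\preceq\rho I$, and that $\Gamma$ lies in a member of $\mathcal L$ of codimension greater than $m$. For almost every $A$, the set selected by Algorithm 1 contains $\Gamma$ with probability tending to one, and
$$\|\widehat\Gamma-\Gamma\|=O_P(T^{-1/2}).$$

With the list of all $M(\mathcal D')$, the algorithm therefore selects the equivalence class in Theorem 5.2 consistently. With the list of the $n!$ equal-variance sets and $m\le n-2$, it gives $\widehat B-B=O_P(T^{-1/2})$. These lists are long, but bounded in-degree allows a shorter search.

**Theorem 5.6 (Computation).** Suppose that the in-degrees are at most $d\ge1$ and that $m<\binom{n-d}2$. Put $k=\lfloor 2m/(n-d)\rfloor+1$. For every $(B,\Omega)$ and almost every $A$, the entries of $\Gamma$ can be computed from $\Sigma$ and $\mathcal K$, as real algebraic numbers, with $n^{O(dk)}$ arithmetic operations and comparisons.

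Here $\binom{n-d}2$ is the least possible number of missing edges at in-degree $d$.

### 5.3 Necessary Conditions on Interventions

The following obstructions hold for entire distributions, so higher moments do not remove them.

**Theorem 5.7 (Sharpness).**

**(a)** Let $\xi$ have independent standardized coordinates with finite nonzero excess kurtosis. Let $P_{\Gamma,C}$ be the law of $C(\xi+Z)+Y$, where $\xi$, $Z\sim\mathcal N(0,I_m)$ and $Y\sim\mathcal N(0,\Gamma)$ are independent. There is a neighborhood $\mathcal O$ of some point $(I,C^*)$ in $\mathbb S^n\times\mathbb R^{n\times m}$ such that every DAG with at most $m$ missing edges generates every $P_{\Gamma,C}$ with $(\Gamma,C)\in\mathcal O$. If $m\ge n-1$, every complete DAG generates all these laws with equal noise variances.

**(b)** Let $B$ be strictly lower triangular, and let each $H_a$ have a nondegenerate Gaussian summand. Suppose that
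$$Q_S:=\sum_{i\in S}(n-i)<\min\Big\{m,\binom n2\Big\}.$$
For almost every $A$, a continuum of lower triangular matrices $B'$ reproduce the observational law and the laws under all single-variable interventions in $S$. If $\Omega=\sigma^2I$ and $m\ge Q_S+n$, these rivals can be taken to have equal variances.

The neighborhood in (a) contains an open set of parameters of every DAG. So Theorem 5.2 fails at $m=q(\mathcal D)$ whenever another, nonequivalent DAG has as many edges. Theorem 5.3 with $S=\emptyset$ fails at $m=n-1$, because the reversed ordering fits as well.

Since $Q_S\le F(|S|)$, part (b) shows that $s^*$ is the exact number of single-variable interventions needed, even if they are chosen adaptively. When all $d_i=n-i$ and $Q_S<\binom n2$, it also shows that the bound of Theorem 5.3 with interventions is within one of optimal.

**Remark 2.** The Gaussian summand is used only to change the variance of a confounder slightly while keeping its higher cumulants. Up to any fixed even order, this is possible for every law with infinite support and finite moments, because its Hankel moment matrix stays positive definite. For Laplace confounders, for example, (b) therefore applies to every method that uses finitely many moments.

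## 6 Examples

We report no simulations, but the thresholds are easy to evaluate. Take $n=20$.

- A tree has 171 missing edges and tolerates 170 confounders.
- With equal variances, every DAG tolerates 18 confounders.
- With a known order and 50 confounders, exactly three interventions are needed, since $F(2)=37$ and $F(3)=54$.

The main simulations of [1] use $m=n$ and equal noise variances. In that setting Theorem 5.3 shows that, for generic loadings, one intervention identifies $B$ if it moves at least two other variables. This is a population statement, and small noise can make the sample cost large.

## 7 Related Work

**Noisy ICA.** The closest idea that we know is due to Bonhomme and Robin [13]. They count the identifiable non-Gaussian factors against the number of error pairs known to be independent. Those restrictions are linear and their positions are given. The restrictions of a DAG are nonlinear, and we allow both the graph and the ordering to be unknown. Our proof of Theorem 5.1 begins with a tangent-space argument of Terracini type [12]. The new part is a triangular rank bound in Cholesky coordinates.

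**Causal discovery without interventions.** Peters and Bühlmann [14] proved identifiability under equal variances without confounders. Theorem 5.3 extends this to the largest possible number of non-Gaussian confounders. The sparsest-fit principle is studied in [15]. Asiaee et al. [16] apply it to Gaussian models with hidden confounding by comparing dimensions. Barber et al. [17] give covariance criteria for a known latent-factor graph. Frot et al. [4] target the same deconfounded covariance as we do. They allow non-Gaussian noise and obtain high-dimensional rates, but need few confounders.

**Non-Gaussian models with latent variables.** The methods of [7, 8, 9, 10] obtain the columns of $G$ from non-Gaussian noise. The works [18, 19] treat the mirror image of our setting, with Gaussian confounders and non-Gaussian noise. We know of no earlier identification of an unknown DAG with Gaussian noise and more than $n$ dense confounders.

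## 8 Conclusion and Discussion

The noise in SEM-ICA carries causal information that the fourth cumulant discards. Each non-Gaussian confounder adds one unknown to the deconfounded covariance, and each missing edge removes one. Interventions are needed only to cover a shortfall or to orient edges.

Our guarantees require generic loadings, and the statistical rate is for fixed dimension. We leave open the dependence of the sample size on $n$, and whether recovery is possible in polynomial time when $m$ is of order $n^2$.

## Appendix A. Proof of Theorem 5.1

Write $\Gamma_0$ for the given matrix, and label the ordering of $M$ as $1,\dots,n$. A point of $\Gamma_0+W(C)$ other than $\Gamma_0$ uses a nonempty subset of the columns with nonzero coefficients. It therefore suffices to fix $j$ with $1\le j<\operatorname{codim}M$ and show that
$$\mathcal B=\{C\in\mathbb R^{n\times j}:\ \Gamma_0+C\operatorname{diag}(t)C^T\in M\ \text{ for some }t\in(\mathbb R\setminus\{0\})^j\}$$
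is a null set.

Suppose it is not. Being semialgebraic, $\mathcal B$ then contains an open set. By semialgebraic choice and $C^1$ cell decomposition [20, Chapters 6 and 7], there are a nonempty open set $O$ and a $C^1$ map $t:O\to(\mathbb R\setminus\{0\})^j$ with
$$\Gamma(C):=\Gamma_0+C\operatorname{diag}(t(C))\,C^T\in M\qquad(C\in O).$$
We will construct a linear map whose rank is both at most $j$ and greater than $j$.

**Step 1: choice of $C$.** For $\Gamma\succ0$, let $R_i(\Gamma)$ and $R_i^+(\Gamma)$ be the $\Gamma$-orthogonal complements of $V_i$ in $\mathbb R^{i-1}$ and in $\mathbb R^i$. Then $\dim R_i=q_i$ and $R_i^+=R_i\oplus\mathbb R\ell_i$. Put $U_i=R_i^+$ if $M$ imposes equal variances, and $U_i=R_i$ otherwise.

Choose $C\in O$ such that, for every $i$, the map $C^T$ has rank $\min(\dim U_i,j)$ on $U_i(\Gamma_0)$ and $C^T\ell_i(\Gamma_0)\ne0$. These conditions exclude only a null set. Write $\Gamma=\Gamma(C)$, and observe that
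$$C^Tu=0\quad\Longrightarrow\quad\Gamma u=\Gamma_0u .$$
Hence $C^T$ has the same kernel on $U_i(\Gamma)$ as on $U_i(\Gamma_0)$. Also, $C^T\ell_i(\Gamma)=0$ would force $\ell_i(\Gamma)=\ell_i(\Gamma_0)$, which is excluded. Evaluating everything at $\Gamma$ from now on, we have
$$\operatorname{rank}\big(C^T|_{U_i}\big)=\min(\dim U_i,j),\qquad C^T\ell_i\ne0. \tag{2}$$

**Step 2: normal directions.** Write $u_i\in U_i$ as $u_i=r_i+\alpha_i\ell_i$ with $r_i\in R_i$. Without equal variances, $\alpha_i=0$. Define
$$\Lambda_i(u_i)=\ell_ir_i^T+r_i\ell_i^T+\alpha_i\ell_i\ell_i^T .$$
Row $i$ of this matrix is $u_i^T$, and all later rows vanish. Let
$$\mathcal U=\Big\{u\in\textstyle\bigoplus_iU_i:\ \sum_i\alpha_i=0\Big\},\qquad \Lambda(u)=\sum_i\Lambda_i(u_i).$$

We claim that $\Lambda(u)$ is orthogonal to $M$ at $\Gamma$ for every $u\in\mathcal U$. Take a $C^1$ path in $M$ through $\Gamma$ with velocity $\Delta$. Along it $\dot\ell_i\in V_i$. Differentiating $\ell_i^T\Gamma r_i=0$, with $r_i\in\mathbb R^{i-1}$ held fixed, gives
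$$\ell_i^T\Delta r_i=-\dot\ell_i^T\Gamma r_i=0 .$$
Differentiating $\omega_i=\ell_i^T\Gamma\ell_i$ gives $\dot\omega_i=\ell_i^T\Delta\ell_i$, since $\dot\ell_i\in\mathbb R^{i-1}$. Therefore $\langle\Lambda(u),\Delta\rangle=\sum_i\alpha_i\dot\omega_i$. This is zero, because either all $\alpha_i$ vanish or all $\dot\omega_i$ are equal.

Define the linear map $\Phi:\mathcal U\to\mathbb R^{n\times j}$ by $\Phi(u)=\Lambda(u)C$.

**Step 3: the rank of $\Phi$ is at most $j$.** Moving $C$ in an arbitrary direction $\dot C$ gives the velocity
$$\Delta=\sum_a\dot t_a\,c_ac_a^T+\sum_at_a\,(\dot c_ac_a^T+c_a\dot c_a^T).$$
Suppose that $u\in\mathcal U$ satisfies the $j$ linear conditions $c_a^T\Lambda(u)c_a=0$. Step 2 then gives
$$\sum_at_a\,\dot c_a^T\Lambda(u)c_a=0\qquad\text{for every }\dot C.$$
Every $t_a$ is nonzero, so $\Lambda(u)C=0$. Thus $\ker\Phi$ has codimension at most $j$.

**Step 4: the rank of $\Phi$ exceeds $j$.** By (2), choose $U_i'\subseteq U_i$ of dimension $\min(\dim U_i,j)$ on which $C^T$ is injective. Let $u\in\bigoplus_iU_i'$ be nonzero, and let $k$ be the last index with $u_k\ne0$. Row $k$ of $\Lambda(u)C$ is $u_k^TC\neq0$. So $u\mapsto\Lambda(u)C$ is injective on $\bigoplus_iU_i'$.

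*With equal variances*, this gives
$$\operatorname{rank}\Phi\ge\sum_i\min(q_i+1,j)-1 .$$
If every $q_i+1\le j$, the right side equals $\operatorname{codim}M>j$. Otherwise it is at least $j+(n-1)-1>j$, since $n\ge3$.

*Without equal variances*, it gives
$$\operatorname{rank}\Phi\ge\sum_i\min(q_i,j).$$
Since $\sum_iq_i>j$, this exceeds $j$ unless exactly one $q_k$ is nonzero. In that remaining case $\mathcal U=R_k$ and
$$\Phi(r)=\ell_k\,(r^TC)+r\,(\ell_k^TC).$$
For $r\ne0$, the vectors $\ell_k$ and $r$ are linearly independent, and $\ell_k^TC\ne0$ by (2). Hence $\Phi$ is injective and has rank $q_k>j$.

Steps 3 and 4 contradict each other. ∎

## Appendix B. Proofs of Theorems 5.2–5.4

**Theorem 5.2.** Fix $(B,\Omega)$, and apply Theorem 5.1 to the finitely many sets $M(\mathcal D')$ with $q(\mathcal D')>m$. Together with Lemma 3.2, it shows that for almost every $A$, every rival on such a graph has $\Gamma'=\Gamma$. The exceptional parameters form a semialgebraic set, so they are jointly null by Fubini's theorem.

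For almost every $(B,\Omega)$, the conditional independences of $\mathcal N(0,\Gamma)$ are exactly the d-separations of $\mathcal D$ [21, Theorem 3.2]. If $\Gamma\in M(\mathcal D')$, every d-separation of $\mathcal D'$ then holds in $\mathcal D$. In particular, pairs that are nonadjacent in $\mathcal D'$ are nonadjacent in $\mathcal D$. Since $\mathcal D'$ has no more edges, the skeletons agree.

Consider an unshielded triple, and a set that separates its endpoints in $\mathcal D'$ and hence in $\mathcal D$. In each graph, the middle vertex is a collider exactly when it lies outside that set. The graphs thus have the same skeleton and the same unshielded colliders, so they are Markov equivalent [22]. If $\mathcal D'=\mathcal D$, the Cholesky coordinates of $\Gamma$ give $B'=B$. ∎

**Theorem 5.3.** Let $\pi$ be a causal ordering of a rival. For $i\in S$ we have $g_i'=g_i$, so $g_i$ vanishes before $i$ in $\pi$ and has $i$-th entry one. The identity $(I-B')g_i=e_i$ gives
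$$\ell_k(\Gamma')^Tg_i=0\qquad\text{whenever }i\in S\text{ precedes }k\text{ in }\pi. \tag{3}$$
For fixed $k$, the vectors $g_i$ in (3), restricted to the predecessors of $k$, are in echelon form. So these affine conditions are independent.

Together with equal variances, they define a constraint set that contains $\Gamma'$ and depends only on $\pi$, $S$ and the true $B$. Its codimension is
$$n-1+\sum_{i\in S}\#\{k:\ k\text{ follows }i\text{ in }\pi\}\ \ge\ n-1+\sum_{i\in S}d_i\ >\ m .$$
There are finitely many orderings, and $m<n(n+1)/2$ because $\sum_id_i\le\binom n2$. Theorem 5.1 and Lemma 3.2 therefore give $\Gamma'=\Gamma$ for almost every $A$. Finally, the covariance of an unconfounded acyclic Gaussian model with equal variances determines $B$ and $\sigma$ [14, Theorem 1]. ∎

**Theorem 5.4.** Write $s=s^*$. Since $F(n-1)=\binom n2$, we have $s\le n-1$. If $s=n-1$, the interventions give all columns of $G$, because $g_n=e_n$.

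Otherwise $m\le F(s)$. Both $\Gamma=\sum_i\omega_ig_ig_i^T$ and $\Gamma'$ lie in the linear space
$$\mathcal T=\operatorname{span}\{g_ig_i^T:i\le s\}+\{\Delta\in\mathbb S^n:\ \text{the first }s\text{ rows of }\Delta\text{ vanish}\}.$$
Its dimension is $s+(n-s)(n-s+1)/2$, so its codimension is $F(s)$. By Lemma 3.1, $W\cap\mathcal T=\{0\}$ for almost every $A$. Lemma 3.2 gives $\Gamma'=\Gamma$, and the known ordering then gives $B'=B$. ∎

## Appendix C. Proofs of Theorems 5.5 and 5.6

**Theorem 5.5.** Let $P$ be the orthogonal projector onto $W^\perp=\ker\mathcal K$. The errors of $\widehat\Sigma$ and $\widehat{\mathcal K}$ are $O_P(T^{-1/2})$. The nonzero eigenvalues of $\mathcal K$ are fixed, so the Davis–Kahan bound gives $\widehat P-P=O_P(T^{-1/2})$. Since $P\Sigma=P\Gamma$, we have, uniformly over bounded $\Gamma'$,
$$\|\widehat P(\widehat\Sigma-\Gamma')\|=\|P(\Gamma-\Gamma')\|+O_P(T^{-1/2}). \tag{4}$$

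Let $M\in\mathcal L$ have codimension greater than $m$. Step 3 of the algorithm minimizes over a compact subset $M_\rho$ of $M$. If $\Gamma\notin M$, Theorem 5.1 bounds $\|P(\Gamma-\Gamma')\|$ away from zero on $M_\rho$. If $\Gamma\in M$, then $r_M=O_P(T^{-1/2})$. So with probability tending to one, the selected set has codimension greater than $m$ and contains $\Gamma$.

For each such set there is $c>0$ with
$$\|P(\Gamma'-\Gamma)\|\ge c\,\|\Gamma'-\Gamma\|\qquad(\Gamma'\in M_\rho). \tag{5}$$
Indeed, suppose that the ratio of the two norms tends to zero along a sequence. By compactness and Theorem 5.1, the sequence converges to $\Gamma$. Its normalized differences from $\Gamma$ then accumulate at a unit vector that lies in $W$ and is tangent to $M$ at $\Gamma$. Lemma 3.1 excludes this for almost every $A$.

Combining (4) and (5) gives the rate. The rate for $\widehat B$ follows because the Cholesky coordinates are smooth. ∎

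**Theorem 5.6.** The hypothesis gives $k\le n-d-1$. Enumerate all choices of an ordered list of $k$ last variables and, for each of them, a set of $d$ allowed parents among the earlier variables. Order the other variables arbitrarily and leave them unconstrained.

This gives at most $n^{k(d+1)}$ constraint sets. At least one contains $\Gamma$, and each has codimension
$$\sum_{i=n-k+1}^n(i-1-d)=k(n-d)-\frac{k(k+1)}2\ \ge\ \frac{k(n-d)}2\ >\ m .$$
By Theorem 5.1, for almost every $A$ each of them meets $\Sigma+W$ in at most the point $\Gamma$.

Fix one such set $M$. Compute a basis $W_1,\dots,W_m$ of the range of $\mathcal K$, and put $\Gamma(t)=\Sigma+\sum_at_aW_a$. Let $b\in\mathbb R^{kd}$ collect the allowed edge weights, and let $\ell_i(b)$ be the corresponding rows of $I-B$. Then $\Gamma(t)\in M$ exactly when $\Gamma(t)\succ0$ and, for some $b$,
$$\ell_i(b)^T\Gamma(t)\,e_l=0\qquad(i>n-k,\ l<i).$$
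This is a linear system $J(b)t=f(b)$ whose coefficients are affine in $b$.

At a positive definite solution, $J(b)$ has full column rank. Otherwise $\Sigma+W$ would meet $M$ in a segment. We may therefore require $\det(J^TJ)>0$ and substitute $t=(J^TJ)^{-1}J^Tf$.

After clearing denominators, the equations and the positivity of the leading minors become $O(nk)$ polynomial conditions of degree $O(mn)$ in $kd$ variables. Their coefficients can be found by interpolation in $n^{O(dk)}$ operations. A system of $p$ polynomial conditions of degree $D$ in $v$ real variables can be decided, and a solution found, in $(pD)^{O(v)}$ operations [23, Chapter 13]. Any solution yields $\Gamma$, and the total cost is $n^{O(dk)}$. ∎

## Appendix D. Proof of Theorem 5.7

Both parts move Gaussian variance between the confounders and the noise. Suppose that $H_a=\xi_a+\sqrt{\tau_a}Z_a$ with $Z_a$ standard Gaussian, and that
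$$\Gamma'=\Gamma+C\operatorname{diag}(t)C^T\succ0,\qquad t_a<\tau_a .$$
Obtain $(B',\Omega')$ from the Cholesky coordinates of $\Gamma'$ in any ordering, and put
$$A'=(I-B')C,\qquad H_a'=\xi_a+\sqrt{\tau_a-t_a}\,Z_a .$$
In both models, $X$ is $C\xi$ plus an independent Gaussian vector with covariance $\Gamma+C\operatorname{diag}(\tau)C^T$. The observational laws are therefore equal. Restoring unit variances only rescales the columns of $A'$.

**(a)** Consider the sets $M(\mathcal D)$ with $q(\mathcal D)\le m$ and, if $m\ge n-1$, the equal-variance sets of the complete DAGs. Each contains $I$ and has codimension at most $m$. By Lemma 3.1, there is one $C^*$ such that $W(C^*)$ and the tangent space at $I$ together span $\mathbb S^n$, for every one of these sets.

For each such $M$, the map
$$M\times(-1,1)^m\times\mathbb R^{n\times m}\ni(\Gamma',t,C)\ \longmapsto\ \big(\Gamma'-C\operatorname{diag}(t)C^T,\ C\big)$$
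is then a submersion at $(I,0,C^*)$. Its image contains a neighborhood of $(I,C^*)$. Intersect these finitely many neighborhoods, shrink so that $\Gamma\succ0$, and apply the construction above with $\tau_a=1$.

**(b)** Let $M$ be defined by (3) in the ordering $1,\dots,n$, with equal variances imposed in the second case. It contains $\Gamma$, and each of its points has $g_i'=g_i$ for $i\in S$. Its codimension $Q$ is $Q_S$ in the first case and $Q_S+n-1$ in the second. In both cases $j:=Q+1\le m$.

Let $W_j$ be spanned by the first $j$ matrices $c_ac_a^T$. The tangent vectors of $M$ at $\Gamma$ along which $B$ has zero derivative lie in a subspace $\mathcal T_0$. In the first case $\mathcal T_0=\operatorname{span}\{g_ig_i^T:i\le n\}$, of codimension $\binom n2$. In the second case $\mathcal T_0=\mathbb R\Gamma$, of codimension $\binom n2+n-1$. Since $Q_S<\binom n2$, this codimension is at least $j$ in both cases.

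By Lemma 3.1, for almost every $A$ the space $W_j$ has dimension $j$, is transversal to $M$ at $\Gamma$, and meets $\mathcal T_0$ only in zero. Near $\Gamma$, the set $(\Gamma+W_j)\cap M$ is therefore a smooth curve along which $B'$ has nonzero derivative. The construction above turns its points near $\Gamma$ into models with the same observational law. Since $g_i'=g_i$ for $i\in S$, formula (1) shows that the interventional laws agree as well. ∎
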